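# The Price of an Unknown Covariance in Private Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset is privatized by adding Gaussian noise to its features, the learner has to undo the resulting attenuation. Kovačević, Cyffers, Sarao Mannelli and Mondelli (2026) do so with the exact population covariance of each source, and compute the risk of the resulting ridge estimator. We determine how far this requirement can be relaxed, for $d$-dimensional Gaussian sources with known spectra and uniformly random eigenvectors. *(i)* In the proportional regime, we find the exact optimal risk over all estimators and all covariance summaries of $o(d^2)$ bits. It is attained without any summary, by a ridge estimator that treats the unknown covariance as an additional model shift. *(ii)* With $Bd^2$ bits, the gap to the known-covariance risk is $e^{-\Theta(B)}$ for large $B$, unless every source is asymptotically isotropic. *(iii)* Under strong privacy, the optimal risk has a plateau, whose height we compute. At a constant privacy budget, it extends from $d^2\log d$ to $d^3$ samples. As a consequence, selection by the known-covariance formula can prefer an almost useless dataset to an almost perfect one.

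## 1 Introduction

How much must a data holder publish for a privatized dataset to deliver its predicted value? Kovačević et al. (2026) give a deterministic equivalent for the risk of transfer learning from private sources, so that datasets can be chosen from population-level statistics. When only labels are privatized, the source covariances serve to predict the risk, and the estimator does not need them. When features are privatized too, they enter the estimator itself: the released design is multiplied by $\Sigma(\Sigma+sI)^{-1}$, where $\Sigma$ is the source covariance and $s$ is the noise variance.

This requires $d(d+1)/2$ exact numbers per source. One might hope that marginal variances, leading principal components or a moderate reference sample would be enough. One might also hope that a nonlinear estimator could extract what it needs from the released data. This leads to the question:

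> *What is the smallest risk that any estimator can reach from a limited summary of the source covariances?*

Our contributions are as follows.

- **Exact optimal risk for subquadratic summaries.** We give a formula for the best risk achievable with $o(d^2)$ bits, together with an explicit estimator that attains it (Theorem 1). Once the spectra are known, no such summary helps.
- **Summaries of quadratic size.** The gap to the known-covariance risk decays exponentially, and no faster, in the number of bits per matrix entry (Theorem 2). In particular, a reference sample of $O(d)$ rows never closes it.
- **Strong privacy and dataset selection.** For large $s$, the sample size needed to exhaust the value of a source rises from order $sd$ to order $s^2d$. We compute the optimal risk between these scales (Theorem 3) and show that the ranking of datasets can reverse (Corollary 4).

## 2 Related work

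**Regression with noisy or private features.** Correcting for measurement error is classical (Fuller, 1987; Loh and Wainwright, 2012). In the local privacy model, Smith et al. (2017) use noisy second moments, and Wang et al. (2023) use public unlabeled data to estimate the covariance. Two recent lower bounds exploit an unknown covariance. Dang (2026) obtains minimax rates for prediction from noisy covariates with an unknown eigenbasis and vanishing noise. Auddy et al. (2026) encode regression coefficients in an unknown cross-covariance, in private vertical federated regression. These results concern rates. The closest exact result is Corollary 1 of Kovačević et al. (2026), which treats one family of estimators with known covariances. To our knowledge, the optimal limiting risk without them was open, even for a single source.

**Rotationally invariant estimation.** Ledoit and Péché (2011) computed the overlaps between sample and population eigenvectors, which determine the optimal nonlinear shrinkage; see also Bun et al. (2016). For invariant priors, symmetry forces the posterior mean of a matrix to be a shrinkage estimator (Pourkamali et al., 2023). Labels and summaries break this symmetry. Our main technical step shows that the posterior mean is nevertheless stable under arbitrary side information of size $o(d^2)$. We combine it with the entropy inequality of Ledoux et al. (2015) and, for Theorem 2, with the pinning idea of Montanari (2008).

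## 3 Preliminaries

We write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. Relative entropy $D(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats. Limits are taken as $d\to\infty$. The constant $\kappa$, which may change between occurrences, and the constants in $\lesssim$ depend only on the fixed model parameters.

**Linear model and release.** The number $C\ge2$ of clients is fixed. Client 1 is the target and $\mathcal A=\{2,\dots,C\}$ is the set of sources. Client $c$ has a design $X_c$ with $n_c$ independent $\mathcal N(0,\Sigma_c)$ rows. The signals are $\beta_1=\beta$ and $\beta_c=\beta+\delta_c$, with independent
$$\beta\sim\mathcal N(0,r_\beta^2I/d),\qquad \delta_c\sim\mathcal N(0,r_{\delta_c}^2I/d),$$
and constants $r_\beta,r_{\delta_c}>0$. Put $r_c^2=r_\beta^2+r_{\delta_c}^2$. The learner observes $X_1$, $y_1=X_1\beta+\varepsilon_1$, and
$$\tilde X_c=X_c+\sqrt{s_c}\,\Xi_c,\qquad \tilde y_c=X_c\beta_c+\varepsilon_c,\qquad c\in\mathcal A.$$
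Here $\Xi_c$ is standard Gaussian and $\varepsilon_c\sim\mathcal N(0,\sigma_c^2I)$ includes the privacy noise on the labels. All noises are independent. This is the feature and label release of Kovačević et al. (2026), with clipping inactive as in their analysis. Its zero-concentrated privacy budget for the features is of order $d/s_c$.

Let $\mathcal X=(X_1,\tilde X_2,\dots,\tilde X_C)$, $S_1=X_1^\top X_1/n_1$ and $S_c=\tilde X_c^\top\tilde X_c/n_c$.

**Assumptions.**

- **(A1)** The eigenvalues of each $\Sigma_c$ are deterministic and lie in a fixed interval $[\omega,\alpha]\subset(0,\infty)$. Their empirical law converges to $H_c$. The matrix $\Sigma_1$ is deterministic. The eigenbases of $\mathbf\Sigma=(\Sigma_c)_{c\in\mathcal A}$ are independent and Haar distributed.
- **(A2)** $d/n_c\to\gamma_c\in(0,1)$, and $s_c,\sigma_c$ are positive constants.

The learner knows $\Sigma_1$, all spectra and all scalar parameters.

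**Summaries and risk.** A *summary* is any randomized function $W$ of $(\mathbf\Sigma,\mathcal X)$, and its *size* is $I(\mathbf\Sigma;W\mid\mathcal X)$. A $k$-bit message has size at most $k\log2$. An independent clean reference sample of $k$ rows has size $O(kd)$.

An estimator may use $W$ and all observations. Its loss is $L(\hat\beta)=\|\hat\beta-\beta\|_{\Sigma_1}^2$. We say that *the optimal risk is $\mathcal R$* if every estimator satisfies $L\ge\mathcal R-o_P(1)$ and some estimator satisfies $L\to\mathcal R$ in probability. This implies $\inf\mathbb EL\to\mathcal R$. Indeed, projecting in the $\Sigma_1$-norm onto $\{\|x\|_{\Sigma_1}^2\le2\alpha r_\beta^2\}$ makes the loss uniformly integrable and, with probability tending to one, does not increase it.

**A deterministic equivalent.** Let $j=(j_c)_{c\in\mathcal A}$ be bounded nonnegative random variables, possibly constant. Let $\mu$ be the law of $a^{-1/2}(r_\beta^{-2}+\sum_cj_c)a^{-1/2}$ when $a\sim H_1$ and the $j_c$ are taken freely independent. Define $\mathcal R(j)$ by
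$$\mathcal R=\int\Big(x+\frac1{\gamma_1(\sigma_1^2+\mathcal R)}\Big)^{-1}\mu(dx).\tag{1}$$
The right side is positive, bounded, increasing and concave in $\mathcal R\ge0$, so there is exactly one positive solution. The variable $j_c$ describes the precision that source $c$ contributes.

**The known-covariance benchmark.** Gaussian conditioning gives
$$\tilde y_c=s_c^{-1}\tilde X_cT_c\beta_c+\tilde\nu_c^{1/2}g_c,\qquad T_c=(\Sigma_c^{-1}+s_c^{-1}I)^{-1},\qquad \tilde\nu_c=\sigma_c^2+\beta_c^\top T_c\beta_c,\tag{2}$$
where the $g_c$ are independent standard Gaussian vectors, independent of $(\mathbf\Sigma,\mathcal X,W)$ and the signals. We write $\nu_c$ for $\mathbb E\tilde\nu_c=\sigma_c^2+r_c^2\operatorname{tr}T_c$ and for its limit.

Let $\ell_c$ follow the limiting spectral law of the sample covariance matrix $T_cS_cT_c$. If $\mathbf\Sigma$ is known, the optimal risk is
$$\mathcal R^\circ=\mathcal R(j^\circ),\qquad j_c^\circ=\big(r_{\delta_c}^2+\gamma_cs_c^2\nu_c/\ell_c\big)^{-1};$$
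see Appendix B.1. This is the risk of the estimator of Kovačević et al. (2026) with weights $\sigma_1^2/\nu_c$ and their Bayes-optimal penalties.

**Sample and population eigenvalues.** Let $\Psi$ have spectrum in a fixed compact subset of $(0,\infty)$, with limiting law $H$. Let $S$ be the sample covariance of $n$ draws from $\mathcal N(0,\Psi)$, with $d/n\to\gamma\in(0,1)$. Its limiting spectral law $F$ has a continuous density, and $m(z)=\int(x-z)^{-1}F(dx)$ extends continuously from the upper half-plane to $(0,\infty)$ (Silverstein and Choi, 1995).

Let $(\lambda_i,u_i)$ and $(\tau_k,u_k')$ be the eigenpairs of $S$ and $\Psi$. Ledoit and Péché (2011, Theorems 1.3 and 1.5) prove that the measure with mass $d^{-1}\langle u_i,u_k'\rangle^2$ at $(\lambda_i,\tau_k)$ converges weakly, almost surely, to the law
$$\frac{\gamma\lambda\tau}{|\tau\zeta(\lambda)-\lambda|^2}\,F(d\lambda)H(d\tau),\qquad \zeta(\lambda)=1-\gamma-\gamma\lambda m(\lambda),\tag{3}$$
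and that under this law
$$\psi(\lambda):=\mathbb E[\tau^{-1}\mid\lambda]=(1-\gamma)/\lambda-2\gamma\operatorname{Re}m(\lambda).$$
Outside the open set $\{F'>0\}$, we take the conditional law of $\tau$ to be $H$. For continuous $f$, the function $\hat f(\lambda)=\mathbb E[f(\tau)\mid\lambda]$ is then bounded and $F$-almost everywhere continuous.

## 4 Theoretical results

### 4.1 Subquadratic summaries

Apply (3) to $\Psi=\Sigma_c+s_cI$ and $S=S_c$, and index the resulting objects by $c$. The eigenvalue of $T_c$ corresponding to $\tau$ is $s_c-s_c^2/\tau$. Let $t_c(\lambda)$ and $v_c(\lambda)$ be its conditional mean and variance given $\lambda$, and set $\chi_c=v_c/t_c^2$. On $\{F_c'>0\}$,
$$t_c(\lambda)=s_c-s_c^2\psi_c(\lambda),\qquad v_c(\lambda)=s_c^4\Big(\frac{\gamma_c}{\lambda}\int\frac{H_c(da)}{a+s_c}-\gamma_c^2|m_c(\lambda)|^2\Big).$$
For the second formula, note that (3) gives $\mathbb E[|\tau^{-1}-\zeta/\lambda|^2\mid\lambda]=\gamma\,\mathbb E[\tau^{-1}]/\lambda$, while $\psi-\zeta/\lambda=-\gamma\overline m$.

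Let $\hat\beta^\star$ be the $x$-component of the minimizer, over $(x,h_2,\dots,h_C)$, of
$$\frac{\|y_1-X_1x\|^2}{\sigma_1^2}+\frac{d\|x\|^2}{r_\beta^2}+\sum_{c\in\mathcal A}\bigg[\frac{\|\tilde y_c-s_c^{-1}\tilde X_c\,t_c(S_c)(x+h_c)\|^2}{\nu_c}+d\,h_c^\top\big(r_{\delta_c}^2I+r_c^2\chi_c(S_c)\big)^{-1}h_c\bigg].\tag{4}$$

**Theorem 1 (Exact optimal risk).** *Assume (A1)–(A2). For every summary of size $o(d^2)$, the optimal risk is $\mathcal R^\star=\mathcal R(j^\star)$, where*
$$j_c^\star=\Big(r_{\delta_c}^2+r_c^2\chi_c(\lambda)+\frac{\gamma_cs_c^2\nu_c}{\lambda\,t_c(\lambda)^2}\Big)^{-1},\qquad\lambda\sim F_c.$$
*It is attained by $\hat\beta^\star$, which ignores the summary.*

Along a sample eigenvector with eigenvalue $\lambda$, the unknown covariance thus adds $r_c^2\chi_c(\lambda)$ to the squared model shift. The formula uses only spectra and scalars, so it can be evaluated before any data are acquired.

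The theorem covers any $o(d^2/\log d)$ statistics of the covariances published to polynomial precision. Examples are all marginal variances, or $o(d/\log d)$ principal components.

*Idea of the proof.* Given the designs, the signal and labels form essentially a mixture of Gaussians, indexed by $\mathbf\Sigma$. One draw from this mixture carries $O(d)$ nats about $\mathbf\Sigma$. The posterior of $\Sigma_c$ is nearly invariant under rotations inside narrow spectral windows of $S_c$. Concentration on these rotation groups shows that $o(d^2)$ nats cannot move the posterior means of $T_c$ and $T_c^2$. The mixture therefore has a nearly constant Stein kernel, and it is close to a single Gaussian law. Under that law, (4) computes the posterior mean. The details are in Appendix B.1.

**Remark.** If $C=2$ and $\Sigma_1=I$, equivariance shows that the loss of $\hat\beta^\star$ has the same law for every eigenbasis of $\Sigma_2$. For summaries of $o(d^2)$ bits, $\mathcal R^\star$ is then also the minimax risk over eigenbases.

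### 4.2 Summaries of quadratic size

Let $R_d(B)$ be the infimum of $\mathbb EL$ over all estimators and all summaries of size at most $Bd^2$.

**Theorem 2 (Risk versus summary size).** *Assume (A1)–(A2), and suppose that $H_c$ is not a point mass for some $c\in\mathcal A$. There is a constant $\kappa$ such that, for every $B\ge0$,*
$$\mathcal R^\circ+\kappa^{-1}e^{-\kappa B}\le\liminf_d R_d(B)\le\limsup_d R_d(B)\le\mathcal R^\circ+\kappa e^{-B/\kappa}.$$
*In particular, $\mathcal R^\star>\mathcal R^\circ$.*

Reaching $\mathcal R^\circ$ therefore takes an unbounded number of bits per covariance entry, however they are encoded. The proof, in Appendix B.2, shows that a nearly optimal estimator must determine a block of $\Sigma_c^{-1}$ with order $d^2$ entries.

### 4.3 Strong privacy

Under (A2), the privacy budget grows linearly with $d$. We now allow smaller budgets. Define the squared coefficient of variation of the source spectrum,
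$$\bar\chi_c=\operatorname{Var}(a)/(\mathbb Ea)^2,\qquad a\sim H_c.$$

**Theorem 3 (Plateau).** *Assume (A1), and assume (A2) for the target only. For each source, suppose that $s_c\to\infty$, that $\sigma_c^2$ is bounded below, that $\log n_c=o(d)$, and that $n_c\gg\sigma_c^2s_cd$.*

1. *If $\mathbf\Sigma$ is known, or if $n_c\gg s_c^2d$ for all $c\in\mathcal A$, the optimal risk is $\mathcal R(j)$ with $j_c=r_{\delta_c}^{-2}$.*
2. *If $n_c\ll s_c^2d$ for all $c\in\mathcal A$, then for every summary of size $o(d^2)$ the optimal risk is $\mathcal R(j)$ with*
$$j_c=\big(r_{\delta_c}^2+r_c^2\bar\chi_c\big)^{-1}.$$
3. *In the setting of part 2, suppose that $\mathcal X$ also includes, for each source, an independent clean reference sample of $n_c'$ rows, with $d/n_c'\to\gamma_c'\in(0,1)$. Then the same formula holds with $\bar\chi_c$ replaced by $\operatorname{Var}(\tau\mid\lambda)/\mathbb E[\tau\mid\lambda]^2$, where $(\lambda,\tau)$ has the law (3) for $(H_c,\gamma_c')$.*

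A constant privacy budget corresponds to $s_c\asymp d$ and $\sigma_c^2\asymp\log d$. With clipping radii of order $\sqrt d$ and $\sqrt{\log d}$, clipping is inactive with probability tending to one for polynomial sample sizes. Part 2 then applies throughout
$$d^2\log d\ll n_c\ll d^3.$$
Within this range, additional samples do not change the limiting optimal risk. The proof is in Appendix B.3.

## 5 Consequences for dataset selection

Take one source, $\Sigma_1=I$, $r_\beta=\sigma_1=1$ and $\gamma_1=1/2$. For constant $j$, equation (1) becomes
$$(1+j)\mathcal R^2+(2+j)\mathcal R=1.\tag{5}$$
The target alone has optimal risk $\mathcal R(0)\approx0.414$. Suppose that $r_{\delta_2}=0.1$ and that the source eigenvalues are $0.2$ and $1.8$ in equal proportions. On the plateau, the known-covariance risk is about $0.010$. The best risk with a subquadratic summary is about $0.242$.

**Corollary 4 (Reversal of the ranking).** *For every $\epsilon>0$, there are two candidate sources in the setting of Theorem 3(2), with equal sample sizes and noise levels, such that:*

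- *with known covariances, the first source gives strictly smaller optimal risk than the second;*
- *with any summary of size $o(d^2)$, the first removes at most a fraction $\epsilon$ of the target-only risk, while the second removes at least a fraction $1-\epsilon$.*

*Proof.* The solution of (5) decreases continuously and strictly from $\mathcal R(0)$ to $0$ as $j$ increases. Choose $r_{\delta_2}<r_{\delta_3}$ with $\mathcal R(r_{\delta_3}^{-2})\le\epsilon\mathcal R(0)$, and let $\Sigma_3=I$. Let $H_2$ put mass $1-p$ at $1/2$ and mass $p$ at $1/2+1/(2p)$. Then $\bar\chi_3=0$ and $\bar\chi_2=(1-p)/(4p)$. Take $p$ small and apply Theorem 3 to each source separately. ∎

## 6 Concluding remarks

The known-covariance assumption of Kovačević et al. (2026) is necessary for their optimally tuned feature-private risk, in the sense of Theorem 2. When only a subquadratic summary is available, $\mathcal R^\star$ is the quantity by which sources should be compared.

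Our lower bounds concern the Gaussian release and summaries formed without the labels. They do not cover a data holder who runs a private regression itself, or who answers queries that depend on the released labels. It remains open to find the exact curve $R_d(B)$ in the limit, and to allow eigenbases that are correlated across sources.

## A Technical preliminaries

We call a symmetric matrix *well-conditioned* if its spectrum lies in $[\kappa^{-1},\kappa]$. We also use the following consequence of data processing: for any event $\mathcal B$ and laws $P,P'$,
$$P(\mathcal B)\le\frac{D(P\|P')+\log2}{\log(1/P'(\mathcal B))}.\tag{6}$$

### A.1 Linear estimation in a Gaussian mixture

Throughout, $b=\sqrt d\,\beta$ and $b_c=\sqrt d\,\beta_c$.

**Lemma 5.** *Let $\mathcal F$ be a $\sigma$-field and let $\mathcal E\in\mathcal F$ have probability tending to one. Suppose that $w=(b,z)\in\mathbb R^{(C+1)d}$ has law $\mathcal N(0,\Gamma)$ given $\mathcal F$ and a random matrix $\Gamma$. Let $\bar\Gamma$ be $\mathcal F$-measurable. Assume that $\Gamma$ and $\bar\Gamma$ are well-conditioned on $\mathcal E$, and that*
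$$\mathbb E\,1_{\mathcal E}\big\|\mathbb E[\Gamma\mid\mathcal F,w]-\bar\Gamma\big\|_F^2=o(d).\tag{7}$$
*Let $\mathcal N(\bar Az,\bar Q)$ be the law of $b$ given $z$ under $\mathcal N(0,\bar\Gamma)$. If $I(b;U\mid\mathcal F,z)=o(d)$, then every estimator based on $(\mathcal F,z,U)$ satisfies*
$$L(\hat\beta)\ge\operatorname{tr}(\Sigma_1\bar Q)-o_P(1).$$
*Moreover, $L(\bar Az/\sqrt d)=\operatorname{tr}(\Sigma_1\bar Q)+o_P(1)$.*

*Proof.* Work on $\mathcal E$ and condition on $\mathcal F$. Set $u=\bar\Gamma^{-1/2}w$ and $\Gamma'=\bar\Gamma^{-1/2}\Gamma\bar\Gamma^{-1/2}$. The law of $u$ is centered and has a smooth density. Its score is $-\mathbb E[\Gamma'^{-1}u\mid\mathcal F,u]$, so its Fisher information $\mathsf I$ relative to $\mathcal N(0,I)$ satisfies $\mathsf I\lesssim d$.

Gaussian integration by parts gives $\mathbb E[u^\top\nabla\phi(u)\mid\mathcal F]=\mathbb E[\langle\Gamma',\nabla^2\phi(u)\rangle\mid\mathcal F]$ for test functions $\phi$. Hence $\mathbb E[\Gamma'\mid\mathcal F,u]$ is a Stein kernel. Its squared discrepancy
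$$\mathsf S^2=\mathbb E\big[\|\mathbb E[\Gamma'\mid\mathcal F,u]-I\|_F^2\mid\mathcal F\big]$$
satisfies $\mathbb E1_{\mathcal E}\mathsf S^2=o(d)$ by (7). The HSI inequality (Ledoux et al., 2015, Theorem 2.2) gives
$$D\big(\mathrm{Law}(u\mid\mathcal F)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\mathsf S^2\log(1+\mathsf I/\mathsf S^2)\le\tfrac12\mathsf S\sqrt{\mathsf I}.$$
The expectation of the right side on $\mathcal E$ is $o(d)$. By the chain rule,
$$\mathbb E\,1_{\mathcal E}D\big(\mathrm{Law}(b\mid\mathcal F,z,U)\,\|\,\mathcal N(\bar Az,\bar Q)\big)\le I(b;U\mid\mathcal F,z)+o(d)=o(d).$$

Talagrand's inequality (1996) bounds the squared Wasserstein distance by $2\|\bar Q\|$ times this relative entropy. So, on an extended probability space, there is a standard Gaussian $g$ independent of $(\mathcal F,z,U)$ with
$$\|b-\bar Az-\bar Q^{1/2}g\|=o_P(\sqrt d).$$
Put $e=\sqrt d\,\hat\beta-\bar Az$. Then $\sqrt{L(\hat\beta)}=d^{-1/2}\|e-\bar Q^{1/2}g\|_{\Sigma_1}+o_P(1)$. For $e\ne0$, minimizing over multiples of $e$ gives
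$$\|e-\bar Q^{1/2}g\|_{\Sigma_1}^2\ge\|\bar Q^{1/2}g\|_{\Sigma_1}^2-\frac{(e^\top\Sigma_1\bar Q^{1/2}g)^2}{\|e\|_{\Sigma_1}^2}.$$
The first term is $\operatorname{Tr}(\Sigma_1\bar Q)+O_P(\sqrt d)$. The second is $O_P(1)$, since $g$ is independent of $e$. This proves the lower bound, and the case $e=0$ gives the last claim. ∎

### A.2 Stability of shrinkage under side information

**Lemma 6.** *Let $\Psi$ be well-conditioned, with deterministic spectrum and Haar eigenvectors. Let $f$ be continuous, and let $U$ be any random element.*

*(a) If $I(\Psi;U)=o(d^2)$, then $\mathbb E\|\mathbb E[f(\Psi)\mid U]-(\operatorname{tr}f(\Psi))I\|_F^2=o(d)$.*

*(b) In the setting of (3), if $I(\Psi;U\mid S)=o(d^2)$, then $\mathbb E\|\mathbb E[f(\Psi)\mid S,U]-\hat f(S)\|_F^2=o(d)$.*

*Proof.* Write $Y=f(\Psi)$ and normalize so that $|f|\le1$.

**Step 1: An inequality for invariant laws.** Take mutually orthogonal subspaces of dimension at least $p\ge3$, with projections $P_i$, and set $P_0=I-\sum_iP_i$. Let $R$ be uniform on the product of their special orthogonal groups, acting as the identity on the range of $P_0$. The averaging map $\Pi M=\mathbb E_R[RMR^\top]$ is an orthogonal projection on symmetric matrices, given by
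$$\Pi M=\sum_i\frac{\operatorname{Tr}(P_iM)}{\operatorname{Tr}P_i}P_i+P_0MP_0.\tag{8}$$

Every function $\phi$ that is $\ell$-Lipschitz in Frobenius norm satisfies $\log\mathbb Ee^{\phi(R)-\mathbb E\phi(R)}\le\kappa_0\ell^2/p$, with $\kappa_0$ absolute. This follows from the logarithmic Sobolev inequality on the special orthogonal group, tensorization and Herbst's argument (Anderson et al., 2010, Sections 2.3 and 4.4).

Let $\bar\pi$ be a law for $\Psi$ invariant under conjugation by $R$, and let $\pi'$ be any other law. Put $M=\mathbb E_{\pi'}[Y-\Pi Y]$. Then $\Pi M=0$ and $\mathbb E_{\pi'}\langle M,Y\rangle=\|M\|_F^2$. For fixed $Y$, the function $R\mapsto\langle M,RYR^\top\rangle$ is centered and $2\|M\|_F$-Lipschitz. The variational formula for relative entropy gives, for $\theta>0$,
$$\theta\|M\|_F^2\le D(\pi'\|\bar\pi)+\log\mathbb E_{\bar\pi}e^{\theta\langle M,Y\rangle}\le D(\pi'\|\bar\pi)+4\kappa_0\theta^2\|M\|_F^2/p.$$
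Taking $\theta=p/(8\kappa_0)$ yields
$$\|\mathbb E_{\pi'}[Y-\Pi Y]\|_F^2\le16\kappa_0\,D(\pi'\|\bar\pi)/p.\tag{9}$$
Part (a) follows by using the single subspace $\mathbb R^d$, with $\bar\pi$ the prior and $\pi'$ the law given $U$.

**Step 2: The posterior is nearly invariant.** Fix an interval $[0,\Lambda)$ containing the support of $F$, and split it into bins $I_i$ of length $h$. Fix $\eta>0$ and call a bin *heavy* if $F(I_i)\ge\eta h$. The other bins have total mass at most $\Lambda\eta$. For a function $q$, let $q_h$ be its $F$-average on each bin. For bounded measurable $q$, we have $q_h\to q$ in $L^2(F)$ as $h\to0$.

Use the spectral subspaces of $S$ for the heavy bins in Step 1. On an $S$-measurable event $\mathcal E'$ of probability tending to one, their dimensions are at least $p=\eta hd/2$.

The posterior $\pi_S$ has density proportional to $\exp(-\frac n2\operatorname{Tr}S\Psi^{-1})$ with respect to the prior. The normalizing constant is unchanged when $S$ is rotated. The law $\bar\pi_S=\mathbb E_R\pi_{RSR^\top}$ is invariant, and Jensen's inequality gives
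$$\log\frac{d\pi_S}{d\bar\pi_S}(\Psi)\le-\frac n2\operatorname{Tr}\big((S-\Pi S)\Psi^{-1}\big).$$
Let $\bar\lambda_i$ be the $F$-mean of $\lambda$ on $I_i$. By (3) and (8),
$$\operatorname{tr}\big((S-\Pi S)\Psi^{-1}\big)\longrightarrow\sum_{i\text{ heavy}}\int_{I_i}(\lambda-\bar\lambda_i)\psi\,dF=\sum_{i\text{ heavy}}\int_{I_i}(\lambda-\bar\lambda_i)(\psi-\psi_h)\,dF.$$
The left side is bounded, since $\|S-\Pi S\|\le h$. The limit has absolute value at most $h\|\psi-\psi_h\|_{L^1(F)}$. Writing $\pi_{S,U}$ for the posterior given $(S,U)$, we obtain
$$\mathbb E\,1_{\mathcal E'}D(\pi_{S,U}\|\bar\pi_S)\le I(\Psi;U\mid S)+\frac{nd}2\big(h\|\psi-\psi_h\|_{L^1(F)}+o(1)\big).$$

**Step 3: Conclusion.** Insert this bound into (9). The factor $h$ cancels against the one in $p$, so
$$\limsup_d d^{-1}\mathbb E\,1_{\mathcal E'}\big\|\mathbb E[Y-\Pi Y\mid S,U]\big\|_F^2\lesssim\eta^{-1}\|\psi-\psi_h\|_{L^1(F)}.$$
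By (3), the ratio $\operatorname{Tr}(P_iY)/\operatorname{Tr}P_i$ converges to the value of $\hat f_h$ on $I_i$. Since $\hat f$ is bounded and $F$-almost everywhere continuous, (8) gives
$$\limsup_d d^{-1}\mathbb E\,1_{\mathcal E'}\|\Pi Y-\hat f(S)\|_F^2\le\|\hat f-\hat f_h\|_{L^2(F)}^2+4\Lambda\eta.$$
The complement of $\mathcal E'$ contributes $o(d)$ to the quantity in (b). Combine the two bounds using conditional Jensen. Then let $h\to0$, and finally $\eta\to0$. ∎

### A.3 Application to several sources

Set $T_1=I$ and consider observations
$$z_c=T_cb_c+N_c^{1/2}g_c',\quad 1\le c\le C,\qquad w=(b,z_1,\dots,z_C).\tag{10}$$
Here the $g_c'$ are standard Gaussian. They are independent of each other and of the signals, and all these vectors are jointly independent of $(\mathcal F,\mathbf\Sigma)$. The $\sigma$-field $\mathcal F$ contains $X_1$, and the matrices $N_c\succeq0$ are $\mathcal F$-measurable, with $N_1=\sigma_1^2d(X_1^\top X_1)^{-1}$. We assume that $N_1$ is well-conditioned and $\|N_c\|\le\kappa$ on an event $\mathcal E\in\mathcal F$ of probability tending to one. In all our regimes, the $T_c$ are well-conditioned.

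Given $(\mathcal F,\mathbf\Sigma)$, the vector $(b,T_2b_2,\dots,T_Cb_C)$ is centered Gaussian with well-conditioned covariance. Its relative entropy from the standard Gaussian is therefore $O(d)$. Given $\mathcal F$, the vector $w$ is a noisy function of it. Hence
$$I(\mathbf\Sigma;w\mid\mathcal F)\lesssim d.\tag{11}$$

Let $\mathcal G_c$ be generated by $\mathcal F$, $w$ and the other source covariances $\mathbf\Sigma_{-c}$.

**Lemma 7.** *For $c\in\mathcal A$, let $\bar T_c$ be well-conditioned and $0\preceq V_c\preceq\kappa I$, both $\mathcal F$-measurable. Suppose that*
$$\mathbb E\|\mathbb E[T_c\mid\mathcal G_c]-\bar T_c\|_F^2+\mathbb E\|\mathbb E[T_c^2\mid\mathcal G_c]-\bar T_c^2-V_c\|_F^2=o(d).\tag{12}$$
*Put $\bar T_1=I$, $M_1=N_1$, $M_c=r_{\delta_c}^2\bar T_c^2+r_c^2V_c+N_c$ for $c\in\mathcal A$, and $J_c=\bar T_cM_c^{-1}\bar T_c$. Then Lemma 5 applies with*
$$\bar Q=\Big(r_\beta^{-2}I+\sum_{c=1}^CJ_c\Big)^{-1},\qquad\bar Az=\bar Q\sum_{c=1}^C\bar T_cM_c^{-1}z_c.\tag{13}$$
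*Suppose also that $J_2,\dots,J_C$ are orthogonally invariant, that $X_1,J_2,\dots,J_C$ are independent, and that the spectral law of $J_c$ converges to the law of $j_c$. Then $\operatorname{tr}(\Sigma_1\bar Q)\to\mathcal R(j)$ in probability.*

*Proof.* Let $\Gamma=\operatorname{Cov}(w\mid\mathcal F,\mathbf\Sigma)$. Let $\bar\Gamma$ be the covariance of $w$ in the model $z_c=\bar T_cb+\mathcal N(0,M_c)$ with independent noises. On $\mathcal E$, each matrix is obtained from a well-conditioned block diagonal matrix by a bounded triangular change of variables with bounded inverse. So both are well-conditioned. Gaussian conditioning gives (13).

The nonzero blocks of $\Gamma-\bar\Gamma$ are constant multiples of
$$T_c-\bar T_c,\qquad T_c^2-\bar T_c^2-V_c,\qquad T_cT_k-\bar T_c\bar T_k\quad(c\ne k).$$
Given $(\mathcal F,w)$, the conditional means of the first two types are controlled by (12) and the tower property. Write the third as $(T_c-\bar T_c)T_k+\bar T_c(T_k-\bar T_k)$. Condition the first summand on $\mathcal G_c$, for which $T_k$ is measurable, and the second on $\mathcal G_k$. This proves (7).

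For the last claim, write $X_1=Z\Sigma_1^{1/2}$, so that
$$\operatorname{tr}(\Sigma_1\bar Q)=\operatorname{tr}\Big(\Sigma_1^{-1/2}\Big(r_\beta^{-2}I+\sum_{c\in\mathcal A}J_c\Big)\Sigma_1^{-1/2}+\frac{Z^\top Z}{\sigma_1^2d}\Big)^{-1}.$$
Independent, bounded, orthogonally invariant matrices are asymptotically free of each other and of deterministic matrices (Collins and Śniady, 2006). The first matrix in the sum thus has limiting spectral law $\mu$. It is well-conditioned and independent of $Z$, so the Marchenko–Pastur theorem for such sums (Silverstein and Bai, 1995) gives (1). ∎

## B Main theoretical results

### B.1 Proof of Theorem 1

**Step 1: Fixing the noise level.** Call the *ideal model* the one obtained by replacing $\tilde\nu_c$ with $\nu_c$ in (2). The ratio $x_c=\tilde\nu_c/\nu_c$ is bounded away from zero and has mean one and variance $O(1/d)$. The relative entropy of the true joint law from the ideal one is therefore
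$$\sum_{c\in\mathcal A}\frac{n_c}2\,\mathbb E[x_c-1-\log x_c]=O(1).$$
By (6), events of vanishing ideal probability have vanishing true probability. It suffices to work in the ideal model.

**Step 2: Least-squares statistics.** Let $\mathcal F=\sigma(\mathcal X,W)$, and let $\mathcal E$ be the event that all $S_c$ are well-conditioned. Its probability tends to one for a suitable $\kappa$. The statistics
$$z_1=\sqrt d\,(X_1^\top X_1)^{-1}X_1^\top y_1,\qquad z_c=s_c\sqrt d\,(\tilde X_c^\top\tilde X_c)^{-1}\tilde X_c^\top\tilde y_c\tag{14}$$
satisfy (10) with $N_c=(d/n_c)s_c^2\nu_cS_c^{-1}$. Let $U$ collect the least-squares residuals and the internal randomness of the estimator. Then $(\mathcal F,z,U)$ determines the data, and $I(b;U\mid\mathcal F,z)=0$.

**Step 3: Applying the lemmas.** By sufficiency and independence across sources, $I(\Sigma_c;\mathcal X,\mathbf\Sigma_{-c}\mid S_c)=0$. The chain rule and (11) give
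$$I(\Sigma_c;\mathcal G_c\mid S_c)\le I(\mathbf\Sigma;W\mid\mathcal X)+I(\mathbf\Sigma;w\mid\mathcal F)=o(d^2).\tag{15}$$
Apply Lemma 6(b) to $\Psi=\Sigma_c+s_cI$, with $f(\tau)=s_c-s_c^2/\tau$ and with $f^2$. This gives (12) for $\bar T_c=t_c(S_c)$ and $V_c=v_c(S_c)$.

Each $J_c$ is then a function of $S_c$. These matrices are independent and orthogonally invariant, and their limiting spectral laws are those of the $j_c^\star$. Lemmas 5 and 7 show that the optimal risk is $\mathcal R^\star$, attained by $\bar Az/\sqrt d$.

Finally, (4) is twice the negative log-posterior, up to a constant, in a Gaussian linear model where $h_c$ has covariance $(r_{\delta_c}^2I+r_c^2\chi_c(S_c))/d$. Integrating out $h_c$ gives $z_c=\bar T_cb+\mathcal N(0,M_c)$. Hence $\hat\beta^\star=\bar Az/\sqrt d$. ∎

If $\mathbf\Sigma$ is included in $\mathcal F$, then (12) holds trivially with $\bar T_c=T_c$ and $V_c=0$. The same argument then gives the benchmark $\mathcal R^\circ$. We denote the corresponding matrices in (13) by $Q^\circ$ and $A=[A_1,\dots,A_C]$.

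### B.2 Proof of Theorem 2

We keep the notation of Appendix B.1 and assume that $H_2$ is not a point mass.

**Step 1: Upper bound.** For $B\le1$, use $\hat\beta=0$. Let $B>1$, and choose $0<t_-<t_+$ such that every $T_c$ has spectrum in $[t_-,t_+]$. The set of symmetric matrices with spectrum in this interval contains an $\epsilon$-net, in operator norm, of cardinality at most $(1+2t_+/\epsilon)^{d^2}$. Publishing the nearest net point to each $T_c$ has size at most $Bd^2$ for some $\epsilon\lesssim e^{-B/(C-1)}$.

Substituting the net points into $A$ gives $\hat A$ with $\|\hat A-A\|\lesssim\epsilon$ on $\mathcal E$. In the ideal model, $b$ has law $\mathcal N(Az,Q^\circ)$ given $(\mathcal F,\mathbf\Sigma,z)$. Therefore
$$L(\hat Az/\sqrt d)=\mathcal R^\circ+d^{-1}\|(\hat A-A)z\|_{\Sigma_1}^2+o_P(1)\le\mathcal R^\circ+\kappa\epsilon^2+o_P(1).$$
This transfers to the true model by (6), and to expectations by the projection in Section 3.

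**Step 2: Reduction to a linear estimator.** Fix a summary of size at most $Bd^2$. Given $(\mathcal F,\mathbf\Sigma)$, draw additional independent vectors $w^1,w^2,\ldots$ from the ideal law $\mathcal N(0,\Gamma)$ of $w$. Put $\mathcal F_k=\sigma(\mathcal F,w^1,\dots,w^k)$. Orthogonality of martingale increments gives
$$\sum_{k\ge0}\mathbb E\,1_{\mathcal E}\big\|\mathbb E[\Gamma\mid\mathcal F_{k+1}]-\mathbb E[\Gamma\mid\mathcal F_k]\big\|_F^2\lesssim d.$$
Choose $k\le\sqrt d$ for which the summand is $O(\sqrt d)$. In the ideal model, $w$ and $w^{k+1}$ are exchangeable. Thus (7) holds for $\mathcal F_k$ with $\bar\Gamma=\mathbb E[\Gamma\mid\mathcal F_k]$, and Lemma 5 gives $L\ge\operatorname{tr}(\Sigma_1\bar Q)-o_P(1)$.

Adjoining the $w^i$ to both models leaves their relative entropy unchanged, so this inequality also holds in the true model. The joint law of $\mathbf\Sigma$ and the variables generating $\mathcal F_k$ is the same in both.

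On $\mathcal E$, the matrix $\bar Q$ is the conditional second moment of $b-\bar Az$ in the ideal model. Consequently
$$\bar Q=\mathbb E\big[Q^\circ+(A-\bar A)\Gamma_{zz}(A-\bar A)^\top\mid\mathcal F_k\big].$$
Since $L\ge0$ and $\bar Q$ is bounded on $\mathcal E$, we conclude that
$$\mathbb EL\ge\mathcal R^\circ+\frac1{\kappa d}\,\mathbb E\,1_{\mathcal E}\|A-\bar A\|_F^2-o(1).\tag{16}$$
Each row of a source design carries $O(d)$ nats about $\mathbf\Sigma$. Together with (11), this gives
$$I(\Sigma_2;\mathcal F_k)\le(B+\kappa)d^2.\tag{17}$$

**Step 3: The matrix $A$ determines a large block of $\Sigma_2^{-1}$.** By (13),
$$A_2^{-1}A_1N_1=r_{\delta_2}^2T_2+N_2T_2^{-1}.$$
Subtracting the transpose gives the commutator $[N_2,T_2^{-1}]=[N_2,\Sigma_2^{-1}]$. On $\mathcal E$, the matrices $A_1$, $A_2^{-1}$ and $N_1$ are bounded. So any two values $\mathbf\Sigma,\mathbf\Sigma'$, with the same designs, satisfy
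$$\|[N_2,\Sigma_2^{-1}-\Sigma_2'^{-1}]\|_F\lesssim\|A-A'\|_F.\tag{18}$$

Let $a_1,\dots,a_d$ be the eigenvalues of $\Sigma_2$. Computing in its eigenbasis,
$$\mathbb E\|[S_2,\Sigma_2^{-1}]\|_F^2=\frac1{n_2}\sum_{i\ne l}(a_i^{-1}-a_l^{-1})^2(a_i+s_2)(a_l+s_2)\gtrsim d,$$
because $H_2$ is not a point mass. The complement of $\mathcal E$ contributes $o(d)$, since $\mathbb E\|S_2\|^4=O(1)$.

In the eigenbasis of $S_2$, the same squared norm is $\sum_{i,l}(\lambda_i-\lambda_l)^2(\Sigma_2^{-1})_{il}^2$. Split $[0,\kappa]$ into bins of a small constant length $h$. Pairs of eigenvalues in equal or adjacent bins contribute at most $4h^2d/\omega^2$. Hence there are two nonadjacent bins, possibly depending on $d$, whose spectral projections $P,P'$ satisfy
$$\mathbb E\,1_{\mathcal E}\|Y\|_F^2\gtrsim d,\qquad Y:=P\Sigma_2^{-1}P'.$$
As $\|Y\|\le1/\omega$, there are constants $\eta,p_0>0$ such that the event $\mathcal B_0=\mathcal E\cap\{\|Y\|_F^2\ge\eta d\}$ has probability at least $p_0$.

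The matrix $N_2$ is a multiple of $S_2^{-1}$, so its eigenvalues on these two bins are separated by a constant. Thus (18) implies $\|Y-Y'\|_F\lesssim\|A-A'\|_F$. Apply this to two conditionally independent draws of $\mathbf\Sigma$ given $\mathcal F_k$. With $\hat Y=\mathbb E[Y\mid\mathcal F_k]$, we get
$$\mathbb E\,1_{\mathcal E}\|A-\bar A\|_F^2\gtrsim\mathbb E\,1_{\mathcal E}\|Y-\hat Y\|_F^2.\tag{19}$$

**Step 4: A small-ball bound.** Let $\mathcal B=\mathcal B_0\cap\{\|Y-\hat Y\|_F\le\epsilon\sqrt d\}$. We first bound its probability under the product of the laws of $\Sigma_2$ and $\mathcal F_k$. Under this law, we may fix $P,P',\hat Y$ and replace $Y$ by $RY$, where $R$ is an independent Haar orthogonal map of the range of $P$.

Condition on $Y$. On $\mathcal B_0$, it has at least $2q$ singular values above $\sqrt{\eta/2}$, for a deterministic integer $q\gtrsim d$. In particular, $P$ has rank at least $2q$. Let $u_1,\dots,u_q$ be left singular vectors for $q$ of these values.

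If $\|RY-\hat Y\|_F\le\epsilon\sqrt d$, then $\sum_{i\le q}\|Ru_i-x_i\|^2\le2\epsilon^2d/\eta$ for vectors $x_i$ that do not depend on $R$. So at least $q/2$ indices satisfy $\|Ru_i-x_i\|\le\kappa\epsilon$. Given its predecessors, $Ru_i$ is uniform on a unit sphere of dimension at least $q$. Each such event therefore has conditional probability at most $(2\kappa\epsilon)^q$, for small $\epsilon$.

A union bound over index sets shows that the product probability of $\mathcal B$ is at most $2^q(2\kappa\epsilon)^{q^2/2}$. By (6) and (17), its actual probability satisfies
$$\mathbb P(\mathcal B)\lesssim\frac{B+1}{\log(1/\epsilon)}$$
for all $\epsilon$ below a fixed constant and all large $d$. Taking $\epsilon=e^{-\kappa'(B+1)}$, with $\kappa'$ a large constant, makes this at most $p_0/2$. Then
$$\mathbb E\,1_{\mathcal E}\|Y-\hat Y\|_F^2\ge p_0\epsilon^2d/2,$$
and (16) and (19) give the lower bound. The case $B=0$, together with Theorem 1, gives $\mathcal R^\star>\mathcal R^\circ$. ∎

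### B.3 Proof of Theorem 3

Here $n_c/d$ is unbounded, so we work directly in the true model. Note that $\|T_c-\Sigma_c\|\le\alpha^2/s_c\to0$.

**Step 1: Reduction to noiseless source statistics.** Let $\mathcal F=\sigma(\mathcal X,W)$, and let $\mathcal E$ be the event that $S_1$ is well-conditioned. Define $z_1$ by (14), and put $z_c=T_cb_c$ for $c\in\mathcal A$. This is (10) with $N_c=0$ for the sources.

Let $U$ consist of the vectors $\tilde\nu_c^{1/2}g_c$ from (2), the target residual and the randomness of the estimator. Then $(\mathcal F,z,U)$ determines the data. Only the first group of variables is informative, and their norms are sufficient for the $\tilde\nu_c$. Thus
$$I(b;U\mid\mathcal F,z)\le\sum_{c\in\mathcal A}I\big(\log\tilde\nu_c;\ \log\tilde\nu_c+\log\|g_c\|^2\big).$$
Each variable $\log\tilde\nu_c+\log\|g_c\|^2$ has bounded variance, so its differential entropy is bounded above. The density of $\log\|g_c\|^2$ is at most $\sqrt{n_c}$ by Stirling's formula, so its entropy is at least $-\frac12\log n_c$. The right side is therefore $O(\sum_c\log n_c)=o(d)$, as Lemma 5 requires.

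Conversely, with probability tending to one, $S_c\succeq s_cI/2$ and $\tilde\nu_c\lesssim\sigma_c^2$. The observable statistic in (14) then differs from $T_cb_c$ by a Gaussian vector with covariance
$$(d/n_c)s_c^2\tilde\nu_cS_c^{-1}\preceq\kappa(\sigma_c^2s_cd/n_c)\,I=o(1)\,I.$$
Since $\bar A$ is bounded on $\mathcal E$, the learner can compute $\bar Az/\sqrt d$ up to $o_P(1)$. It remains to verify (12) and read off $J_c$.

**Step 2: Part 1.** If $\mathbf\Sigma$ is known, include it in $\mathcal F$ and take $\bar T_c=T_c$, $V_c=0$. Then $J_c=r_{\delta_c}^{-2}I$. The resulting lower bound also holds when $\mathbf\Sigma$ is unknown. If $n_c\gg s_c^2d$, then
$$\|S_c-s_cI-T_c\|=O_P\big(s_c\sqrt{d/n_c}\big)+o(1)=o_P(1).$$
Substituting $S_c-s_cI$ for $T_c$ in (13) therefore attains the same risk.

**Step 3: Part 2.** Comparing each row with $\mathcal N(0,s_cI)$ gives
$$I(\Sigma_c;\tilde X_c)\le n_c\,\mathbb E\,D\big(\mathcal N(0,\Sigma_c+s_cI)\,\|\,\mathcal N(0,s_cI)\big)\le\frac{\alpha^2n_cd}{4s_c^2}=o(d^2).$$
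The chain rule used in (15) now gives $I(\Sigma_c;\mathcal G_c)=o(d^2)$. Apply Lemma 6(a) to $\Sigma_c$ and $\Sigma_c^2$. It yields (12) with $\bar T_c=(\mathbb Ea)I$ and $V_c=\operatorname{Var}(a)I$, where $a\sim H_c$. Hence $J_c=(r_{\delta_c}^2+r_c^2\bar\chi_c)^{-1}I$.

**Step 4: Part 3.** Let $S_c'$ be the sample covariance of the reference rows. The bounds of Step 3 give $I(\Sigma_c;\mathcal G_c\mid S_c')=o(d^2)$. Apply Lemma 6(b) with $\Psi=\Sigma_c$ and $S=S_c'$. It yields (12), with $\bar T_c$ and $V_c$ given by the functions $\mathbb E[\tau\mid\lambda]$ and $\operatorname{Var}(\tau\mid\lambda)$ applied to $S_c'$. Hence $J_c=(r_{\delta_c}^2I+r_c^2V_c\bar T_c^{-2})^{-1}$, which has the stated limiting spectral law.

In each case, Lemmas 5 and 7 complete the proof. ∎
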